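\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=28truemm]{geometry}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{algorithm}{Algorithm}

\title{Matching with regional constraints:\\ Lower bounds for capacity design before the match}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{aoi} shows that the flexible deferred acceptance (FDA) algorithm equals deferred acceptance (DA) under a suitable allocation of the regional caps. We ask whether a good allocation can be found before the match, from a survey that doctors answer truthfully in ex post equilibrium. In the worst case, no such survey improves on scaling down all capacities proportionally. For any region with cap $Q$, total capacity $C>Q$ and no hospital larger than $Q$, in markets that also have an unconstrained region, the best expected share of the FDA algorithm's placements in the region that can be guaranteed is exactly $Q/C$. If a false answer may gain at most $\varepsilon\le 1/20$, the smallest worst-case loss is of order $\min\{Q,C-Q,1/\varepsilon\}$ seats.
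\end{abstract}

\noindent{\small\textbf{\textit{JEL---}} C78, D47, D82.}

\section{Introduction}

Many centralized markets settle how many positions each institution offers before they settle who fills them. The Japanese medical residency match, as described by \citet{kk}, is an example. The government caps the number of doctors in each region and scales down the capacities of the hospitals proportionally to meet the cap. A clearinghouse then runs the deferred acceptance (DA) algorithm. Since the first step ignores preferences, it may put seats where nobody wants them.

The flexible deferred acceptance (FDA) algorithm of \citet{kk} avoids this waste by moving seats during the match, and it is strategy-proof for doctors. \citet{aoi} proves that its outcome is also the outcome of the DA algorithm, once every hospital is given as many seats as it fills under the FDA algorithm. She therefore interprets the FDA algorithm as a way of designing capacities. This suggests a reform that would leave the clearinghouse untouched: survey the doctors, compute an allocation of the caps, announce it, and hold the usual match.

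The difficulty is that a doctor now reports twice, and her reports need not agree. Suppose that a region has one seat, and that she would beat her only rival at the hospital the rival likes best. She can stay silent in the survey, let the seat go to that hospital, and then apply there. This problem is invisible in the equivalence, where the same preferences are used in both steps. One might hope to remove it with another allocation rule, perhaps a random one, at a modest cost in efficiency.

This paper shows that, in the worst case, the cost is the entire benefit of the survey. Take any region with cap $Q$ and total capacity $C>Q$, where no hospital is larger than the cap. Proportional scaling with random rounding fills, in expectation, at least a share $Q/C$ of the seats for which there is demand. We construct a market, consisting of that region and an unconstrained one, in which no truthful rule guarantees more, up to an arbitrarily small error (Theorem~\ref{T:ratio}). The rule may randomize and may know the hospitals' preferences. We then allow a false answer to raise expected utility by $\varepsilon\le1/20$, on a scale from zero to one. The unavoidable loss is then of order $\min\{Q,C-Q,1/\varepsilon\}$ seats, and the rate $1/\varepsilon$ is attained by running the FDA algorithm with randomly lowered caps (Theorem~\ref{T:eps}). For hospitals with one seat each, the exact bound $Q/C$ holds without a second region (Theorem~\ref{T:one}).

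Preference-dependent capacities are studied by \citet{ft}, \citet{kumano} and \citet{afacan}. The closest impossibility result we know is due to \citet[Theorem 4.1]{cho}: when two hospitals share a seat, no strategy-proof and fair mechanism is cut-off nonwasteful. Our Example~\ref{E:hide} uses their market. In these papers, a single report determines both the capacities and the matching. With a single report, the FDA algorithm meets our benchmark in full, so the losses we find come from separating the two decisions. \citet{gaj} study incentives in a different two-round problem, in which a matching that has already been computed must be revised.

A doctor's ranking of allocations depends on the preferences of her rivals, so ours is a problem of ex post implementation with interdependent values. \citet{jehiel} and \citet{bbm} give conditions under which only constant rules can be implemented in such problems. Like the latter, we connect profiles by changing one agent's type at a time. Here, however, truthful rules need not be constant, and we seek quantitative bounds. We also borrow two ideas from computer science. One is the use of Ramsey's theorem to make a procedure depend only on relative order \citep{msm}. The other is the use of noise to obtain approximate truthfulness \citep{mt}, which \citet{kannan} apply to stable matching.

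Section 2 gives the model, the results and the proofs. Section 3 discusses their scope.

\section{Capacity design before the match}

\subsection{Model}

Let $D$ and $H$ be finite sets of doctors and hospitals. The hospitals are partitioned into regions, and $H_r$ denotes the hospitals of region $r$. Hospital $h$ has a physical \textbf{capacity} $q_h\ge1$, and responsive preferences given by a strict ranking of the doctors it finds acceptable. We write $q=(q_h)_{h\in H}$. Region $r$ has a \textbf{cap} $Q_r$ and total capacity $C_r=\sum_{h\in H_r}q_h$. All these numbers are integers. Since no hospital can use more seats than its region, we assume $q_h\le Q_r$ for $h\in H_r$. Region $r$ is \textbf{constrained} if $Q_r<C_r$. These data form a \textbf{market}, and the government knows them.

The preference $\succeq_d$ of doctor $d$ is private. It is given by a \textbf{list} $P_d$, possibly empty, of her acceptable hospitals in strict order. A \textbf{profile} is $P=(P_d)_{d\in D}$. For a matching $\mu$, let $\mu_d$ be the assignment of $d$, and let $\mu_h$ and $\mu_r$ be the sets of doctors placed in hospital $h$ and in region $r$.

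An \textbf{allocation} is an integer vector $0\le x\le q$ such that $\sum_{h\in H_r}x_h\le Q_r$ for every $r$, and $x_h=q_h$ in every unconstrained region. Thus the government need not hand out the whole cap of a constrained region, but it does not cut seats elsewhere.

\subsection{The DA algorithm and allocation rules}

Let $0\le x\le q$ be an integer vector. A matching is \textbf{stable} at $(P,x)$ if it respects the capacities $x$, matches only mutually acceptable pairs, and has no blocking pair. A pair $(d,h)$ blocks $\mu$ if $h\succ_d\mu_d$, $d$ is acceptable to $h$, and $h$ either has fewer than $x_h$ doctors or has one it ranks below $d$. The doctor-proposing DA algorithm returns the stable matching that every doctor likes best \citep{gs}. We denote it by $\mu(P,x)$.

An \textbf{allocation rule} maps each profile to a lottery over allocations. The doctors first submit lists in a survey. An allocation is drawn according to the rule and announced. The doctors then submit lists again, and the DA algorithm is run. We write $\Pr_P$ and $\mathbb E_P$ for probability and expectation over the allocation $x$ when the survey answers are $P$. At fixed capacities the DA algorithm is strategy-proof for doctors \citep{df,roth}, so we take the second reports to be true.

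\begin{definition}
A rule is \textbf{$\varepsilon$-truthful} if, for every doctor $d$, all profiles $P,P'$ that differ only in her list, and every hospital $h$ on $P_d$,
\begin{equation}\label{eq:ic}
\Pr\nolimits_{P'}\bigl[\mu_d(P,x)\succeq_d h\bigr]\le \Pr\nolimits_{P}\bigl[\mu_d(P,x)\succeq_d h\bigr]+\varepsilon ,
\end{equation}
where $\succeq_d$ is given by $P_d$. It is \textbf{truthful} if this holds with $\varepsilon=0$.
\end{definition}

Equivalently, when the others are truthful, a false answer raises her expected utility by at most $\varepsilon$, for every utility function with values in $[0,1]$ that represents her preference. For $\varepsilon=0$, truth-telling is an ex post equilibrium.

We measure a rule by the seats it fills. The \textbf{fill} of a constrained region $r$ and its \textbf{demand} are
\[
F_r(P)=\mathbb E_P\,|\mu_r(P,x)|,\qquad T_r(P)=\min\{Q_r,\ |\mu_r(P,q)|\}.
\]
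The demand is the number of doctors the region would receive if there were no caps, truncated at its cap. The following rule is the Japanese practice with random rounding.

\begin{algorithm}
The \textbf{proportional rule} ignores the survey. In each constrained region $r$, number the hospitals $1,2,\dots$, and let $s_i=(Q_r/C_r)(q_1+\dots+q_i)$, with $s_0=0$. Draw $\theta$ uniformly from $[0,1)$, and set $x_i=\lfloor s_i+\theta\rfloor-\lfloor s_{i-1}+\theta\rfloor$.
\end{algorithm}

These numbers sum to $Q_r$. Each $x_i$ has mean $q_iQ_r/C_r$ and is at most $\lceil q_iQ_r/C_r\rceil\le q_i$.

\subsection{The FDA algorithm}

The \textbf{seats} of hospital $h$ are the pairs $(h,1),\dots,(h,q_h)$. In each constrained region, fix an order of the seats in which $(h,i)$ precedes $(h,i+1)$. We describe the FDA algorithm for arbitrary integer caps $\gamma=(\gamma_r)$ on the constrained regions, with $0\le\gamma_r\le Q_r$.

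\begin{algorithm}
In each step of the \textbf{FDA algorithm}, a doctor who is not held applies to the best hospital on her list that has not rejected her. Let $a_h$ be the number of acceptable doctors who have applied to $h$ so far. Seat $(h,i)$ is \textbf{requested} if $i\le a_h$.
\begin{itemize}
\item[(i)] A constrained region $r$ grants its first $\gamma_r$ requested seats, or all of them if there are fewer. An unconstrained region grants all requested seats.
\item[(ii)] Each hospital holds its best acceptable applicants, one for each granted seat, and rejects the others.
\end{itemize}
The algorithm stops when nobody can apply. We denote its outcome by $\varphi(P,\gamma)$.
\end{algorithm}

A requested seat that is refused is never granted later, so no rejected doctor is recalled. The algorithm of \citet{kk} is the case in which $\gamma_r=Q_r$, the target seats come first, and the hospitals then take turns.

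The \textbf{adapted allocation} $x(P,\gamma)$ gives $|\varphi_h(P,\gamma)|$ seats to each hospital $h$ in a constrained region. The equivalence of \citet{aoi}, in our notation, is $\varphi(P,\gamma)=\mu(P,x(P,\gamma))$. Under the true caps, this matching places at least $T_r(P)$ doctors in each constrained region. If only one region is constrained, no allocation places more there, so $T_r(P)$ is exactly the number placed by the FDA algorithm. Lemmas~\ref{L:da} and~\ref{L:fda} verify these facts. The adapted allocation is not truthful, however.

\begin{example}[Hiding in the survey]\label{E:hide}
Hospitals $h_1$ and $h_2$ have one seat each and share a cap of one. Preferences are
\[
h_1: d_1,d_2,\qquad h_2: d_2,d_1,\qquad d_1: h_2,h_1,\qquad d_2: h_1,h_2 .
\]
If the seat is allocated to $h_i$, the DA algorithm gives it to $d_i$. Let the seat of $h_1$ come first in the order. With true answers, the FDA algorithm allocates the seat to $h_1$, and $d_2$ is unmatched. If $d_2$ submits an empty list in the survey, the seat goes to $h_2$, and she wins it in the match.
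\end{example}

We will show that such a manipulation is worth no more than one additional seat in every cap. This motivates the next rule.

\begin{algorithm}
Given $\varepsilon>0$, let $J=\lceil1/\varepsilon\rceil$. The \textbf{withholding rule} draws one number $j$ uniformly from $\{0,\dots,J-1\}$. It sets $\gamma^j_r=\max\{Q_r-j,0\}$ in every constrained region, and announces $x(P,\gamma^j)$.
\end{algorithm}

\subsection{The lower bounds and their tightness}

We first record what can be achieved without a survey.

\begin{proposition}\label{P:prop}
In every market, the proportional rule is truthful, and $F_r(P)\ge (Q_r/C_r)\,T_r(P)$ for every profile $P$ and every constrained region $r$.
\end{proposition}

By an \textbf{urban region} we mean $m$ hospitals with given capacities and a cap $Q$, where $q_h\le Q<C=\sum_h q_h$. An \textbf{extension} is a market made up of this region and one unconstrained region, which we call rural. We write $F$ and $T$ for the fill and the demand of the urban region. Our main result is that the guarantee of Proposition~\ref{P:prop} cannot be improved for any urban region.

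\begin{theorem}\label{T:ratio}
For every urban region and every $\delta>0$, there is an extension in which every truthful allocation rule has a profile $P$ with $T(P)>0$ and
\[
F(P)\le\Bigl(\frac QC+\delta\Bigr)T(P).
\]
For deterministic rules this holds with $\delta=0$, in an extension with at most $4mC$ doctors.
\end{theorem}

The second result counts the seats that are lost under approximate truthfulness. We read $1/0$ as $\infty$.

\begin{theorem}\label{T:eps}
\begin{itemize}
\item[(i)] For every urban region and every $0\le\varepsilon\le1/20$, there is an extension with at most $12Q$ doctors in which every $\varepsilon$-truthful rule has a profile $P$ with $T(P)=Q$ and
\[
T(P)-F(P)\ge\frac1{320}\min\Bigl\{Q,\ C-Q,\ \frac1\varepsilon\Bigr\}.
\]
\item[(ii)] In every market and for every $\varepsilon>0$, the withholding rule is $\varepsilon$-truthful, and $T_r(P)-F_r(P)<1/(2\varepsilon)$ for every profile $P$ and every constrained region $r$.
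\end{itemize}
\end{theorem}

By Proposition~\ref{P:prop}, the proportional rule loses at most $Q(C-Q)/C\le\min\{Q,C-Q\}$ seats. Hence the better of our two rules meets the bound in (i) up to a constant factor. At the profiles used for both lower bounds, the FDA algorithm matches every doctor with a nonempty list, and each lost seat is an unmatched doctor.

When there are more hospitals than the cap, a lower bound holds without the rural region.

\begin{theorem}\label{T:one}
For every urban region with $m>Q$, there is a market with no other region and with $m(Q+1)$ doctors in which every truthful rule has a profile $P$ with $T(P)=Q$ and $F(P)\le (Q/m)\,T(P)$.
\end{theorem}

If every hospital has one seat, then $m=C$, and the proportional rule attains this bound exactly.

\subsection{Proofs}

We begin with a construction that serves for Theorems~\ref{T:ratio} and~\ref{T:eps}(i). The idea is as follows. Suppose that, at $P$, doctor $d$ gets $h$ or better exactly when $x_h\ge k$. Then \eqref{eq:ic} says that her true list makes $x_h\ge k$ at least as likely as any other answer does, up to $\varepsilon$. We start from a profile at which only $h$ is in demand, and add doctors so that each is in this position when she enters. The construction makes these paths end at the same profile for all $h$ and $k$, and there the cap must hold.

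\medskip
\noindent\textbf{The market.}
Partition the urban hospitals into blocks $B_1,\dots,B_\ell$, with $\ell\ge2$, and write $x(B_i)=\sum_{h\in B_i}x_h$. Fix integers $b_i\ge0$ and $c_i\ge1$, and let $M=2\sum_ic_i$. For each $i$ there is a set $U_i=\{u_{i,1},\dots,u_{i,M}\}$ of rural hospitals with one seat each. Let $U_{-i}=\bigcup_{g\ne i}U_g$. The rural cap is $\ell M$.

For each $i$ there are $b_i$ \textbf{background} doctors and a linearly ordered \textbf{pool} $\Pi_i$ of $n$ further doctors, where $n\ge M+2\max_g c_g$. All doctors are acceptable to all hospitals.
\begin{itemize}
\item Every hospital in $B_i$ ranks the background doctors of $i$ first, then $\Pi_i$ from highest to lowest, then everyone else.
\item Every hospital in $U_i$ ranks $\Pi_i$ first, \emph{from lowest to highest}, then everyone else.
\end{itemize}
Orders left unspecified are arbitrary. The words ``highest'' and ``lowest'' refer to the order of the pool.

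\medskip
\noindent\textbf{The profiles.}
A set that appears in a list stands for its members in a fixed order. The background doctors of $i$ always list $B_i$ only. A \textbf{team} is a set $Z_i\subseteq\Pi_i$ of $M+2c_i$ doctors. Its $c_i-1$ highest and $c_i$ lowest members are called \textbf{plain}. The other members are $e_{i,0},\dots,e_{i,M}$, from lowest to highest. The \textbf{standard lists} of the team are
\begin{align*}
\text{plain members}&:\ U_{-i},\ B_i,\\
e_{i,0}&:\ U_{-i},\ B_i,\ u_{i,1},\\
e_{i,j}&:\ u_{i,j},\ B_i,\ u_{i,j+1}\qquad(1\le j<M),\\
e_{i,M}&:\ u_{i,M},\ B_i .
\end{align*}
Given teams $Z=(Z_1,\dots,Z_\ell)$, let $P^*(Z)$ be the profile at which all team members have their standard lists and all other pool doctors have empty lists.

Given $i$, a set $W\subseteq\Pi_i$ of size $c_i$, and teams $Z_{-i}=(Z_g)_{g\ne i}$, we define the \textbf{test profile} $P^i(W,Z_{-i})$. The members of $W$ list $U_{-i},B_i$. The teams $Z_g$, $g\ne i$, have their standard lists. All other pool doctors have empty lists.

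\begin{lemma}\label{L:test}
Let $0\le x\le q$ give every rural hospital its seat. At $P^i(W,Z_{-i})$ and capacities $x$, the number of doctors the DA algorithm places in the urban region is
\[
\min\{x(B_i),\,b_i+c_i\}+\sum_{g\ne i}\min\{x(B_g),\,b_g\}.
\]
\end{lemma}

\begin{proof}
The hospitals of $U_i$ are listed only by $e_{g,0}$ and the plain members of $Z_g$, for $g\ne i$. There are $\sum_{g\ne i}2c_g<M$ such doctors, so some hospital of $U_i$ is vacant. By stability, each such member of $Z_g$ gets that hospital or a better one, and hence is matched in $U_{-g}$.

Fix $g\ne i$. Hospital $u_{g,j}$ is the first choice of $e_{g,j}$, and among those who list it, it prefers only $e_{g,j-1}$ to her. Since $e_{g,0}$ is not at $u_{g,1}$, stability and induction put $e_{g,j}$ at $u_{g,j}$ for all $j\ge1$. Thus no member of $Z_g$ is in the urban region, and no member of $W$ is in the rural region.

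This leaves $b_i+c_i$ doctors who can be matched only in $B_i$, and $b_g$ who can be matched only in $B_g$, for each $g\ne i$. Each of them lists her whole block, so she is unmatched only if it is full.
\end{proof}

\begin{lemma}\label{L:path}
Fix teams $Z$, an index $i$ and $1\le k\le c_i$. Let $W_{i,k}$ consist of the $k-1$ highest and the $c_i-k+1$ lowest members of $Z_i$. Then every $\varepsilon$-truthful rule satisfies
\[
\Pr\nolimits_{P^i(W_{i,k},Z_{-i})}\bigl[x(B_i)\ge b_i+k\bigr]\le\Pr\nolimits_{P^*(Z)}\bigl[x(B_i)\ge b_i+k\bigr]+(M+c_i)\varepsilon .
\]
\end{lemma}

\begin{proof}
The members of $W_{i,k}$ are plain, so they have their standard lists at the test profile. Give the other $M+c_i$ members of $Z_i$ their standard lists one at a time, from lowest to highest. This leads to $P^*(Z)$. Consider one step, from $P'$ to $P$, in which doctor $d$ receives her list. Let $h$ be the last hospital of $B_i$ on it. We claim that, for every allocation $x$,
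\begin{equation}\label{eq:pivot}
\mu_d(P,x)\succeq_d h\quad\Longleftrightarrow\quad x(B_i)\ge b_i+k .
\end{equation}
The lemma follows by summing \eqref{eq:ic} over the steps.

Let $S$ be the set of doctors who list $B_i$ at $P$ and whom its hospitals prefer to $d$. It consists of the background doctors of $i$ and the $k-1$ highest members of $Z_i$. So $|S|=b_i+k-1$.

\textbf{Step 1.} Suppose that $d$ does worse than $h$. By stability, every allocated seat of $B_i$ is held by a member of $S$. Hence $x(B_i)<b_i+k$.

\textbf{Step 2.} Conversely, suppose $x(B_i)<b_i+k$. No member of $\Pi_i$ is matched in $U_{-i}$, because each $u_{g,j}$ with $g\neq i$ prefers $e_{g,j}$ and is her first choice. So no member of $S$ is matched to a hospital that precedes $B_i$ on her list.

If $d$ or a lower member of $\Pi_i$ were matched in $B_i$, stability would therefore put all of $S$ in $B_i$ as well. This requires $b_i+k$ seats. Hence neither $d$ nor any lower member of $\Pi_i$ is matched in $B_i$. If $d$ is plain or is $e_{i,0}$, it follows that she does worse than $h$.

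Now let $d=e_{i,j}$ with $j\ge1$. Then $e_{i,0},\dots,e_{i,j-1}$ already have their standard lists. Doctor $e_{i,0}$ is matched neither in $U_{-i}$ nor in $B_i$, and $u_{i,1}$ prefers her to everyone else who lists it. So she holds $u_{i,1}$. Likewise, if $e_{i,t-1}$ holds $u_{i,t}$ and $t<j$, then $e_{i,t}$ is neither at $u_{i,t}$ nor in $B_i$, so she holds $u_{i,t+1}$. Thus $e_{i,j-1}$ holds $u_{i,j}$, and $d$ does worse than $h$. This proves \eqref{eq:pivot}.
\end{proof}

The test profile in Lemma~\ref{L:path} depends on $k$. To bound an expected fill, we need all values of $k$ at a single profile. We use the product Ramsey theorem \citep{grs}: given positive integers $p_1,\dots,p_\ell$ and $t$, and a finite number of colors, there is an $n$ with the following property. If $|\Pi_g|\ge n$ for all $g$, and the tuples $(A_1,\dots,A_\ell)$ with $A_g\subseteq\Pi_g$ and $|A_g|=p_g$ are colored, then there are sets $\Pi'_g\subseteq\Pi_g$ of size $t$ such that all tuples drawn from them have the same color.

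\begin{proof}[Proof of Theorem~\ref{T:ratio}]
Let each urban hospital $i=1,\dots,m$ be a block, with $b_i=0$ and $c_i=q_i$. Then $M=2C$, and $m\ge2$ because $q_i\le Q<C$. Given a truthful rule, write
\[
\pi_{i,k}(W,Z_{-i})=\Pr\nolimits_{P^i(W,Z_{-i})}[x_i\ge k].
\]
By Lemma~\ref{L:test}, the test profile $P^i(W,Z_{-i})$ has demand $q_i$ and fill $\sum_{k=1}^{q_i}\pi_{i,k}(W,Z_{-i})$.

\textbf{Step 1.} For each $i$, color the tuple $(W,Z_{-i})$ with the vector
\[
\bigl(\lfloor\pi_{i,k}(W,Z_{-i})/\delta\rfloor\bigr)_{k=1,\dots,q_i}.
\]
The number of possible colors does not depend on the rule. Hence we can fix $n$, depending only on the capacities and $\delta$, so that $m$ successive applications of the product Ramsey theorem give subpools of size $4C$ on which each of the $m$ colorings is constant. Choose the teams $Z$ inside these subpools. Then, for all $i$ and $k$,
\[
\pi_{i,k}(W_{i,1},Z_{-i})\le\pi_{i,k}(W_{i,k},Z_{-i})+\delta .
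\]

\textbf{Step 2.} Let $P^i=P^i(W_{i,1},Z_{-i})$ and $P^*=P^*(Z)$. By Step 1 and Lemma~\ref{L:path},
\[
F(P^i)\le\sum_{k=1}^{q_i}\bigl(\Pr\nolimits_{P^*}[x_i\ge k]+\delta\bigr)=\mathbb E_{P^*}[x_i]+\delta q_i .
\]
Every allocation respects the cap, so $\sum_iF(P^i)\le Q+\delta C$. Since $\sum_iT(P^i)=C$, some $P^i$ satisfies the required inequality.

\textbf{Deterministic rules.} Take $n=4C$ and any teams $Z$. Let $k_i=\lfloor q_iQ/C\rfloor+1$, which is at most $q_i$. Since $\sum_ik_i>Q$, the allocation at $P^*(Z)$ has $x_i<k_i$ for some $i$. By Lemma~\ref{L:path}, the allocation at $P^i(W_{i,k_i},Z_{-i})$ also has $x_i<k_i$. The fill there is at most $k_i-1\le(Q/C)q_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:eps}(i)]
Form two blocks by adding the urban hospitals one at a time to a block of smallest total capacity. The two totals $q(B_1)$ and $q(B_2)$ differ by at most $\max_hq_h\le Q$, so each is at least $\lceil(C-Q)/2\rceil$. Let
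\[
K=\min\Bigl\{Q,\ \Bigl\lceil\frac{C-Q}2\Bigr\rceil,\ \Bigl\lfloor\frac1{20\varepsilon}\Bigr\rfloor\Bigr\}.
\]
Then $1\le K\le C-Q$, and $K\ge\frac1{40}\min\{Q,C-Q,1/\varepsilon\}$. Since $0\le Q-K\le C-2K$, we can choose integers $0\le b_i\le q(B_i)-K$ with $b_1+b_2=Q-K$.

Take $c_1=c_2=K$, so that $M=4K$. Take $n=6K$ and $Z_i=\Pi_i$. The market has $Q+11K\le12Q$ doctors. By Lemma~\ref{L:test}, every test profile has demand $b_1+b_2+K=Q$.

Let $k=\lfloor K/2\rfloor+1\le K$. Since $b_1+b_2+2k>Q$, no allocation satisfies $x(B_i)\ge b_i+k$ for both $i$. Choose $i$ for which this event has probability at most $1/2$ at $P^*(Z)$. By Lemma~\ref{L:path}, its probability at $P=P^i(W_{i,k},Z_{-i})$ is at most $1/2+5K\varepsilon\le3/4$.

When the event fails, Lemma~\ref{L:test} shows that at most $b_1+b_2+k-1\le Q-K/2$ doctors are placed in the urban region. There are never more than $Q$. Therefore $T(P)-F(P)\ge K/8$, which gives the bound.
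\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:one}]
Index the hospitals by the integers modulo $m$. For each $g$ there is a linearly ordered group $G_g$ of $Q+1$ doctors, whose lowest member is $z_g$. Hospital $g$ finds all doctors acceptable. It ranks the groups as $G_{g+1},G_{g+2},\dots,G_{g+m}=G_g$, and follows the given order within each group.

At the profile $P^*$, the members of $G_g$ list $g,g+1,\dots,g+m-1$. Since $\sum_h\Pr_{P^*}[x_h\ge1]\le Q$, there is a set $S$ of $Q$ hospitals with $\sum_{h\in S}\Pr_{P^*}[x_h\ge1]\le Q^2/m$. At the profile $P^S$, each $z_g$ with $g\in S$ lists only $g$, and all other lists are empty. Then $T(P^S)=Q$ and $F(P^S)=\sum_{h\in S}\Pr_{P^S}[x_h\ge1]$. It suffices to show that
\begin{equation}\label{eq:one}
\Pr\nolimits_{P^S}[x_h\ge1]\le\Pr\nolimits_{P^*}[x_h\ge1]\qquad\text{for all }h\in S.
\end{equation}

Fix $h\in S$. Starting from $P^S$, give the doctors their lists in $P^*$ one at a time, from the bottom of the ranking of $h$ to the top. This begins with $z_h$ and treats all of $G_h$ first. Consider the profile just after doctor $d\in G_f$ is treated. She is the best doctor who lists $h$, so she gets $h$ or better whenever $x_h\ge1$.

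We claim that she never gets a hospital better than $h$. This is clear if $f=h$. Otherwise, all $Q+1$ members of $G_h$ already list every hospital, and under any allocation one of them is unmatched. The hospitals that $d$ prefers to $h$ are $f,f+1,\dots,h-1$, and each of them ranks $G_h$ above $G_f$. Stability therefore keeps $d$ out of all of them.

So $d$ gets $h$ or better exactly when $x_h\ge1$. Applying \eqref{eq:ic} at each step gives \eqref{eq:one}.
\end{proof}

\noindent\textbf{The positive results.}
We use two standard comparative statics of the DA algorithm \citep{gsot,crawford}. Raising capacities makes every doctor weakly better off. Emptying one doctor's list makes every other doctor weakly better off.

Let $A_h(P,x)$ be the set of doctors who are acceptable to $h$ and weakly prefer $h$ to their assignment in $\mu(P,x)$. By stability, $h$ is matched with the best $\min\{x_h,|A_h(P,x)|\}$ of them. The first comparative static gives
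\begin{equation}\label{eq:A}
A_h(P,x)\supseteq A_h(P,q)\qquad\text{for all }x\le q .
\end{equation}

\begin{lemma}\label{L:da}
Let $0\le x\le q$ be an integer vector.
\begin{itemize}
\item[(a)] For every hospital $h$, $|\mu_h(P,x)|\ge\min\{x_h,|\mu_h(P,q)|\}$.
\item[(b)] If $P$ and $P'$ differ in one list, then $|\mu_r(P,x)|\le|\mu_r(P',x)|+1$ for every region $r$.
\item[(c)] If $x$ is an allocation and $r$ is the only constrained region, then $|\mu_r(P,x)|\le T_r(P)$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) follows from \eqref{eq:A}.

For (b), let $P^0$ be obtained by emptying the list in question. The set $A_h(P^0,x)$ is contained in both $A_h(P,x)$ and $A_h(P',x)$. So every hospital has at least as many doctors at $P$, and at $P'$, as at $P^0$. Every other doctor who is matched at $P$ is matched at $P^0$, so the total at $P$ exceeds the total at $P^0$ by at most one. Hence $|\mu_r(P,x)|\le|\mu_r(P^0,x)|+1\le|\mu_r(P',x)|+1$.

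For (c), every doctor matched under $x$ is matched under $q$. By (a), every hospital outside $r$ has at least as many doctors under $x$ as under $q$. Hence $|\mu_r(P,x)|\le|\mu_r(P,q)|$. Also $|\mu_r(P,x)|\le Q_r$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{P:prop}]
The rule is truthful because it ignores the survey. Let $L_h=|\mu_h(P,q)|$. Both $x_h$ and $L_h$ lie in $[0,q_h]$, so $\min\{x_h,L_h\}\ge x_hL_h/q_h$. By Lemma~\ref{L:da}(a),
\[
F_r(P)\ge\sum_{h\in H_r}\frac{\mathbb E_P[x_h]}{q_h}\,L_h=\frac{Q_r}{C_r}\,|\mu_r(P,q)|\ge\frac{Q_r}{C_r}\,T_r(P).\qedhere
\]
\end{proof}

Call an integer vector $0\le y\le q$ \textbf{initial} if $y_h=q_h$ in every unconstrained region and, in every constrained region, the seats $(h,i)$ with $i\le y_h$ form an initial segment of the order. Such a vector may exceed the caps. Part (b) below contains the equivalence of \citet{aoi}. We include a proof because we also need the vector $y$.

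\begin{lemma}\label{L:fda}
Let $\varphi=\varphi(P,\gamma)$ and $x=x(P,\gamma)$.
\begin{itemize}
\item[(a)] If $y$ is initial and $|\mu_r(P,y)|\le\gamma_r$ for every constrained $r$, then $\varphi_d\succeq_d\mu_d(P,y)$ for every doctor $d$.
\item[(b)] There is an initial $y\ge x$, equal to zero on every constrained region with $\gamma_r=0$, such that $\varphi=\mu(P,y)=\mu(P,x)$.
\item[(c)] For every constrained $r$, $|\varphi_r|\ge\min\{\gamma_r,|\mu_r(P,q)|\}$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Suppose not, and consider the first step at which some doctor $d$ is rejected by $h=\mu_d(P,y)$. Up to and including this step, every acceptable applicant to any hospital $g$ belongs to $A_g(P,y)$. If the region $r$ of $h$ is constrained, the number of requested seats in the initial segment given by $y$ is
\[
\sum_{g\in H_r}\min\{a_g,y_g\}\le|\mu_r(P,y)|\le\gamma_r ,
\]
so all of them are granted. Whether or not $r$ is constrained, $h$ thus holds at least its best $\min\{a_h,y_h\}$ applicants. These include $d$, since she is among the best $y_h$ members of $A_h(P,y)$. This is a contradiction.

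(b) In each constrained region, let $y$ describe the initial segment that ends with the last seat granted at termination. The segment is empty if no seat is granted. The granted seats are exactly the requested seats in this segment. So each hospital $h$ ends with its best $\min\{a_h,y_h\}$ acceptable applicants, and $\varphi$ is stable at $(P,y)$.

Each hospital has the same number of doctors in all stable matchings \citep{gsot}. Hence $|\mu_r(P,y)|=|\varphi_r|\le\gamma_r$ in every constrained region. Part (a) and the doctor-optimality of $\mu(P,y)$ give $\varphi=\mu(P,y)$. Since $|\varphi_h|\le x_h\le y_h$ for all $h$, the matching $\varphi$ is also stable at $(P,x)$. Therefore $\mu_d(P,x)\succeq_d\varphi_d=\mu_d(P,y)\succeq_d\mu_d(P,x)$ for every $d$.

(c) If $|\varphi_r|<\gamma_r$, all requested seats in $r$ are granted. By (b), $a_h=|A_h(P,x)|$ at termination. So \eqref{eq:A} gives $|\varphi_h|=\min\{q_h,a_h\}\ge|\mu_h(P,q)|$ for all $h\in H_r$.
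\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:eps}(ii)]
By Lemma~\ref{L:fda}(b) and (c), the draw $j$ places at least $T_r(P)-j$ doctors in a constrained region $r$. The mean of $j$ is $(J-1)/2<1/(2\varepsilon)$, which proves the bound on the loss.

Let $P'$ differ from the true profile $P$ only in the list of $d$, and let $j\ge1$. Take the initial vector $y$ that Lemma~\ref{L:fda}(b) gives for $(P',\gamma^j)$, and consider a constrained region $r$. If $\gamma^j_r>0$, then Lemma~\ref{L:da}(b) gives
\[
|\mu_r(P,y)|\le|\mu_r(P',y)|+1\le\gamma^j_r+1=\gamma^{j-1}_r .
\]
If $\gamma^j_r=0$, then $y$ is zero on $r$, and again $|\mu_r(P,y)|\le\gamma_r^{j-1}$. So Lemma~\ref{L:fda}(a) applies to $y$ at $(P,\gamma^{j-1})$. Since $y\ge x(P',\gamma^j)$, we obtain
\[
\mu_d\bigl(P,x(P,\gamma^{j-1})\bigr)=\varphi_d(P,\gamma^{j-1})\ \succeq_d\ \mu_d(P,y)\ \succeq_d\ \mu_d\bigl(P,x(P',\gamma^j)\bigr).
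\]
Thus the false answer at draw $j$ is no better for $d$ than the true answer at draw $j-1$. This covers every draw under the false answer except $j=0$, which has probability $1/J\le\varepsilon$. Inequality \eqref{eq:ic} follows.
\end{proof}

\section{Discussion}

The equivalence of \citet{aoi} turns the FDA algorithm into a capacity design followed by the DA algorithm. Our results show that it matters that both steps use the same report. If the government can bind doctors to their survey answers, it meets the demand in full with exact incentives. If it cannot, exact incentives leave it with the worst-case guarantee of proportional scaling. Approximate incentives are cheap in large regions: the withholding rule limits the gain from a false answer to $0.05$ at an expected loss of fewer than ten seats per region, however many hospitals there are.

The lower bounds do not depend on the form of the survey. An ex post equilibrium of any first-stage game, followed by truthful play in the match, induces a truthful allocation rule, since a doctor can always behave as if she had another list. The bounds do not cover Bayesian incentives, and they leave room for rules that perform well on average under a known distribution of preferences.

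The bounds are also worst-case over the rankings of the hospitals. Suppose that all hospitals share one ranking. Let the doctors choose in that order, subject to the physical capacities and the caps, and allocate the chosen seats in each constrained region. Whatever a doctor answers, those above her obtain their choices in the match, and she can obtain only a hospital that she could have chosen. So this rule is truthful. It also meets the demand, by the argument of Lemma~\ref{L:fda}(c).

We leave three questions open. For random rules, our proof of Theorem~\ref{T:ratio} needs a very large market, and we do not know whether one of polynomial size suffices in general. We have not determined the best guarantee when the whole market is a single region with large hospitals. Finally, the constants in the two parts of Theorem~\ref{T:eps} are far apart.

\begin{thebibliography}{99}

\bibitem[Afacan et~al.(2024)]{afacan}
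Afacan, M.~O., Dur, U., and Van der Linden, M. (2024). Capacity design in school choice. \emph{Games and Economic Behavior}, 146.

\bibitem[Aoi(2025)]{aoi}
Aoi, E.~N. (2025). Matching with regional constraints: An equivalence. arXiv:2504.17467.

\bibitem[Barber\`a et~al.(2022)]{bbm}
Barber\`a, S., Berga, D., and Moreno, B. (2022). Restricted environments and incentive compatibility in interdependent values models. \emph{Games and Economic Behavior}, 131.

\bibitem[Cho et~al.(2024)]{cho}
Cho, S.-H., Kimura, K., Liu, K., Liu, K.-g., Liu, Z., Sun, Z., Yahiro, K., and Yokoo, M. (2024). Fairness and efficiency trade-off in two-sided matching. arXiv:2402.01084.

\bibitem[Crawford(1991)]{crawford}
Crawford, V.~P. (1991). Comparative statics in matching markets. \emph{Journal of Economic Theory}, 54:389--400.

\bibitem[Dubins and Freedman(1981)]{df}
Dubins, L.~E. and Freedman, D.~A. (1981). Machiavelli and the Gale--Shapley algorithm. \emph{American Mathematical Monthly}, 88:485--494.

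\bibitem[Fragiadakis and Troyan(2017)]{ft}
Fragiadakis, D. and Troyan, P. (2017). Improving matching under hard distributional constraints. \emph{Theoretical Economics}, 12:863--908.

\bibitem[Gajulapalli et~al.(2019)]{gaj}
Gajulapalli, K., Liu, J., Mai, T., and Vazirani, V.~V. (2019). Stability-preserving, time-efficient mechanisms for school choice in two rounds. arXiv:1904.04431.

\bibitem[Gale and Shapley(1962)]{gs}
Gale, D. and Shapley, L.~S. (1962). College admissions and the stability of marriage. \emph{American Mathematical Monthly}, 69:9--15.

\bibitem[Gale and Sotomayor(1985)]{gsot}
Gale, D. and Sotomayor, M. (1985). Some remarks on the stable matching problem. \emph{Discrete Applied Mathematics}, 11:223--232.

\bibitem[Graham et~al.(1990)]{grs}
Graham, R.~L., Rothschild, B.~L., and Spencer, J.~H. (1990). \emph{Ramsey Theory}. Wiley, second edition.

\bibitem[Jehiel et~al.(2006)]{jehiel}
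Jehiel, P., Meyer-ter-Vehn, M., Moldovanu, B., and Zame, W.~R. (2006). The limits of ex post implementation. \emph{Econometrica}, 74:585--610.

\bibitem[Kamada and Kojima(2015)]{kk}
Kamada, Y. and Kojima, F. (2015). Efficient matching under distributional constraints: Theory and applications. \emph{American Economic Review}, 105:67--99.

\bibitem[Kannan et~al.(2015)]{kannan}
Kannan, S., Morgenstern, J., Roth, A., and Wu, Z.~S. (2015). Approximately stable, school optimal, and student-truthful many-to-one matchings (via differential privacy). In \emph{Proceedings of SODA}.

\bibitem[Kumano and Kurino(2022)]{kumano}
Kumano, T. and Kurino, M. (2022). Quota adjustment process. Keio-IES Discussion Paper DP2022-016.

\bibitem[McSherry and Talwar(2007)]{mt}
McSherry, F. and Talwar, K. (2007). Mechanism design via differential privacy. In \emph{Proceedings of FOCS}.

\bibitem[Moran et~al.(1985)]{msm}
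Moran, S., Snir, M., and Manber, U. (1985). Applications of Ramsey's theorem to decision tree complexity. \emph{Journal of the ACM}, 32:938--949.

\bibitem[Roth(1982)]{roth}
Roth, A.~E. (1982). The economics of matching: Stability and incentives. \emph{Mathematics of Operations Research}, 7:617--628.

\end{thebibliography}

\end{document}
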